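# Kissing Numbers and the Number of Medians Needed to Match a Fractional Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete median problem asks for the fewest input points that, used as medians, bring the total distance within a given bound. We show that in $d$-dimensional Euclidean space the worst-case ratio between this number and its linear program relaxation is $(1+o(1))\ln K_d$ as $d\to\infty$, where $K_d$ is the kissing number. The upper bound is attained by following the merging algorithm of Lin and Vitter with greedy insertions, and it involves no violation of the distance bound. The same algorithm has ratio at most $4d+12$ in metric spaces of doubling dimension $d$. In such spaces, no ratio depending only on $d$ is achievable within the support of the optimal fractional solution.

**Keywords:** median, linear programming, integrality gap, rounding, kissing number, doubling dimension, Euclidean space.

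## 1 Introduction

Let $V=\{1,\ldots,n\}$ be a set of vertices placed in a metric space, with distances $c_{ij}$. Several vertices may share a location. For $U\subseteq V$, write $c(i,U)=\min_{j\in U}c_{ij}$ and $\mathrm{cost}(U)=\sum_i c(i,U)$. The (*discrete*) *median problem* with bound $D$ is to find a smallest $U\subseteq V$ with $\mathrm{cost}(U)\le D$. We denote the optimal size by $s$ and the optimum of the linear program relaxation, defined in Section 2, by $\widehat s\le s$.

Lin and Vitter [11] rounded this relaxation in $\mathbb R^d$, obtaining $(2\rho-1)^d(1+\epsilon)s$ medians with total distance $(1+1/\rho)(1+1/\epsilon)D$. This number of medians is exponential in $d$, and it tends to infinity as the distance guarantee approaches $D$. We ask how many medians are really needed to meet the bound $D$ itself. In other words, how large can $s/\widehat s$ be in dimension $d$?

A metric space has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. The *kissing number* $K_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least 1. All constants hidden by $O(\cdot)$ below are absolute. Section 2 proves the first of our main theorems, and Section 3 proves the other two.

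**Theorem 1** *There is a deterministic algorithm, using one linear program and $O(n^3)$ further arithmetic operations, that in any metric space of doubling dimension $d$ finds a median set $U$ with*
$$\mathrm{cost}(U)\le D\qquad\text{and}\qquad |U|\le(4d+12)\,\widehat s .$$

The algorithm does not need to know $d$, and it runs in polynomial time on rational distance matrices. For irrational distances we assume that its steps are carried out exactly.

In Euclidean space we also determine the effect of allowing a relative error $\xi\in[0,1]$ in the total distance. With the convention $\ln(1/0)=\infty$, let
$$L=\min\{\ln K_d,\ \ln(1/\xi)\}.$$

**Theorem 2** *For vertices in $\mathbb R^d$, the same algorithm finds a median set $U$ with*
$$\mathrm{cost}(U)\le D\qquad\text{and}\qquad |U|\le\bigl(\ln K_d+3\ln d+O(1)\bigr)\,\widehat s .$$
*If it is stopped once $\mathrm{cost}(U)\le(1+\xi)D$, then $|U|\le\bigl(L+O(\log(L+2))\bigr)\widehat s$.*

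**Theorem 3** *For every $d\ge1$ and $\xi\in[0,1]$, there are a set $V$ of points in $\mathbb R^d$ and a bound $D$ such that every $U\subseteq V$ with $\mathrm{cost}(U)\le(1+\xi)D$ satisfies*
$$|U|\ge\bigl(L-O(L^{4/5})\bigr)\,\widehat s .$$

Taking $\xi=0$, we see that the supremum of $s/\widehat s$ in $\mathbb R^d$ is $(1+o(1))\ln K_d$. The classical estimates $2^{0.2075d(1+o(1))}\le K_d\le2^{0.401d(1+o(1))}$ [5] place it between $0.14d$ and $0.28d$ for large $d$.

For arbitrary distances, Young [13] meets the bound $D$ with $O(\log n)$ times the optimal number of medians, and a logarithmic factor is as hard to avoid as it is for set cover [10]. We know of no earlier bound on $s/\widehat s$ that is independent of $n$, even in the plane. The approximation schemes for fixed dimension [1,3] allow an error in the distance and compare with the integral optimum. A factor $O(\log(1/\xi))$ for positive error is known from work on bicriteria clustering [9,12]; the new part of Theorem 2 is that this growth stops at $\ln K_d$.

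One cannot prove our upper bounds by using the extra medians to cut the optimal cost by a large constant factor, since that may take on the order of $\log n$ times as many medians in fixed doubling dimension [2]. We show instead that whenever the merging algorithm of [11] overshoots the fractional cost, a slightly heavier fractional solution undershoots it by a proportional amount.

The heavier solution uses vertices whose original fractional value may be zero. Lin and Vitter singled out this freedom as the distinguishing feature of their method. In Section 4 we prove that Theorem 1 depends on it.

**Theorem 4** *For every integer $\ell\ge1$, there is an instance of doubling dimension at most 5 with $\widehat s=2$ such that every median set of cost at most $D$ contained in the support of an optimal fractional solution has more than $\ell$ vertices.*

## 2 Metric Spaces

This section describes the algorithm and establishes Theorem 1. A *fractional solution* is a pair $x,y\ge0$ satisfying
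$$\sum_j x_{ij}=1\quad(i\in V),\qquad\qquad x_{ij}\le y_j\quad(i,j\in V).$$
Its *mass* is $\sum_jy_j\ge1$, its *cost* is $\sum_{i,j}c_{ij}x_{ij}$, and its *support* is $\{j:y_j>0\}$. The relaxation minimizes the mass subject to the cost being at most $D$.

**Algorithm G**

1. Compute an optimal solution $\widehat x,\widehat y$ of the relaxation.

2. Let $\widehat C_i=\sum_jc_{ij}\widehat x_{ij}$ for each $i$, and let $\widehat D=\sum_i\widehat C_i\le D$.

3. Starting from $U_0=\emptyset$, scan the vertices in nondecreasing order of $\widehat C_i$. Add $i$ to $U_0$ unless $U_0$ already has a vertex within distance $4\widehat C_i$ of $i$.

4. Set $U=U_0$. While $\mathrm{cost}(U)>D$, insert into $U$ the vertex of $V$ that lowers the cost the most.

Steps 1–3 are a simplified form of Algorithm M of [11] with $\epsilon=1$, and Lemma 1 is taken from that paper. Lemma 2 is the standard analysis of greedy insertion, which goes back to [6].

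**Lemma 1** *We have $|U_0|\le2\widehat s$, and $c(i,U_0)\le4\widehat C_i$ for every $i$.*

*Proof:* The second claim is immediate from Step 3. If $i'$ enters $U_0$ after $i$, then $c_{ii'}>4\widehat C_{i'}\ge2\widehat C_i+2\widehat C_{i'}$. Hence the closed balls of radius $2\widehat C_i$ about the vertices $i\in U_0$ are disjoint. By Markov's inequality, each has $\widehat y$-mass at least $1/2$. □

**Lemma 2** *Suppose that some fractional solution has mass at most $s'$ and cost at most $D'$, where $D'\le\mathrm{cost}(U_0)$. Then after $T$ insertions in Step 4,*
$$\mathrm{cost}(U)-D'\le e^{-T/s'}\bigl(\mathrm{cost}(U_0)-D'\bigr).$$

*Proof:* Let $x,y$ be that solution. Inserting $j$ into $U$ saves $G_j=\sum_i(c(i,U)-c_{ij})^+$, where $t^+=\max\{t,0\}$. We have
$$\mathrm{cost}(U)-D'\le\sum_{i,j}x_{ij}\bigl(c(i,U)-c_{ij}\bigr)\le\sum_jy_jG_j\le s'\max_jG_j .$$
Each insertion therefore leaves $\mathrm{cost}(U)-D'$ at most $1-1/s'$ times its previous value. □

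The geometry enters through a single parameter. Fix $0<\delta\le1/2$. We call $\kappa\ge1$ a *$\delta$-shell bound* if, for every vertex $j$ and every $t>0$, each subset of the shell
$$\{i: t\le c_{ij}<(1+\delta)t\}$$
with pairwise distances greater than $(1-\delta)t$ has at most $\kappa$ elements. Nets in geometrically growing shells are familiar from coreset constructions [8]. The next lemma selects just one net point from all the shells together.

**Lemma 3** *Let $j$ be a vertex, let $r>0$, and let $w_i\ge0$ be weights that vanish whenever $c_{ij}<r$. Then some vertex $j'$ satisfies*
$$\sum_iw_i\,(c_{ij}-c_{ij'})^+\ \ge\ \frac{\delta^2r}{2\kappa}\sum_iw_i .$$

*Proof:* Let $G$ be the maximum of the left side over $j'$. For $h\ge0$, let $t_h=(1+\delta)^hr$, and let $W_h$ be the weight of the shell about $j$ with inner radius $t_h$.

Take a maximal subset of this shell with pairwise distances greater than $(1-\delta)t_h$. It has at most $\kappa$ members, and every vertex of the shell is within $(1-\delta)t_h$ of one of them. Thus $G\ge\delta t_hW_h/\kappa$. Summing over $h$ gives
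$$\sum_iw_i=\sum_hW_h\le\frac{G\kappa}{\delta r}\sum_{h\ge0}(1+\delta)^{-h}\le\frac{2G\kappa}{\delta^2r}.\qquad\Box$$

**Lemma 4** *Suppose that $\Lambda=\mathrm{cost}(U_0)-\widehat D$ is positive. Then there is a fractional solution of mass at most $2\widehat s$ and cost at most $\widehat D-\delta^2\Lambda/(36\kappa)$.*

*Proof:* Write $r_i=c(i,U_0)$, so that $\Lambda=\sum_{i,j}\widehat x_{ij}(r_i-c_{ij})$. Call the ordered pair $(i,j)$ *near* if $c_{ij}<\widehat C_i/2$, and *far* otherwise. Define
$$m_i=\sum_{j:\,(i,j)\text{ near}}\widehat x_{ij},\qquad\qquad W_j=\sum_{i:\,(i,j)\text{ far}}\widehat x_{ij}.$$
We bound $r_i-c_{ij}$ by $4\widehat C_i$ for near pairs, using Lemma 1, and by $r_j$ for far pairs, using the triangle inequality. This yields
$$\Lambda\le4\sum_im_i\widehat C_i+\sum_jr_jW_j ,$$
so one of the two terms on the right is at least $\Lambda/2$.

*Case 1:* $4\sum_im_i\widehat C_i\ge\Lambda/2$. Set $y=2\widehat y$. Set $x_{ij}=(2-m_i)\widehat x_{ij}$ for near pairs and $x_{ij}=(1-m_i)\widehat x_{ij}$ for far pairs. This is a fractional solution in which vertex $i$ pays at most $(1-m_i)\widehat C_i+m_i\widehat C_i/2$. The total saving is at least $\Lambda/16$, which is more than required.

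*Case 2:* $\sum_jr_jW_j\ge\Lambda/2$. Every far pair satisfies
$$r_j\le c_{ij}+r_i\le c_{ij}+4\widehat C_i\le9c_{ij}.$$
For each $j$ with $r_j>0$, we may therefore apply Lemma 3 with $r=r_j/9$, taking $w_i=\widehat x_{ij}$ if $(i,j)$ is far and $w_i=0$ otherwise. Add mass $\widehat y_j$ at the resulting vertex $j'$, and send each assignment $\widehat x_{ij}$ to whichever of $j$ and $j'$ is closer to $i$. The total mass is at most $2\widehat s$, and the saving is at least
$$\sum_j\frac{\delta^2r_jW_j}{18\kappa}\ge\frac{\delta^2\Lambda}{36\kappa}.\qquad\Box$$

**Lemma 5** *If $\kappa$ is a $\delta$-shell bound, the output of Algorithm G satisfies*
$$|U|\le\Bigl(3+(1+\delta)\ln\bigl(1+36\kappa/\delta^3\bigr)\Bigr)\widehat s .$$

*Proof:* If $\mathrm{cost}(U_0)\le\widehat D$, no insertion is made. Otherwise, average the solution of Lemma 4 with $\widehat x,\widehat y$, using weights $\delta$ and $1-\delta$. The result has mass at most $(1+\delta)\widehat s$ and cost at most $\widehat D-\Gamma$, where $\Gamma=\delta^3\Lambda/(36\kappa)$. By Lemma 2, after $T$ insertions
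$$\mathrm{cost}(U)\le\widehat D-\Gamma+e^{-T/((1+\delta)\widehat s)}(\Lambda+\Gamma).$$
Hence Step 4 makes at most $\lceil(1+\delta)\widehat s\ln(1+\Lambda/\Gamma)\rceil$ insertions. The claim follows since $|U_0|\le2\widehat s$ and $\widehat s\ge1$. □

To deduce Theorem 1, take $\delta=1/2$. A ball of radius $3t/2$ is covered by $8^d$ balls of radius $3t/16$, each of diameter less than $t/2$. Thus $\kappa=8^d$ is a shell bound, and
$$3+\tfrac32\ln(1+288\cdot8^d)\le4d+12 .$$
There are at most $n$ insertions, and each takes $O(n^2)$ operations.

## 3 Euclidean Spaces

Theorems 2 and 3 both rest on the fact that the size of a spherical code changes slowly with its dimension and minimum distance. The averaging argument below is of a standard kind; see [4].

**Lemma 6** *Let $v$ be an integer with $1\le v\le d/25$. Suppose that $M$ unit vectors in $\mathbb R^d$ have pairwise squared distances at least $1-v/d$. Then the unit ball of $\mathbb R^{d-v}$ contains at least $e^{-35v}M$ points with pairwise squared distances at least $1+v/d$.*

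*Proof:* Let $\theta=v/d$. After a random rotation, the last $v$ coordinates of a unit vector have expected squared norm $\theta$. So for some rotation, at least half of the vectors have squared norm at most $2\theta$ in those coordinates. Keep these vectors. Their projections to the first $d-v$ coordinates have pairwise squared distances at least $1-\theta-8\theta=1-9\theta$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $z=(\sqrt v/d)g$. For a unit vector $u$, the event $7\sqrt v\le\langle u,g\rangle\le8\sqrt v$ has probability at least $e^{-32v}/\sqrt{2\pi}$. Independently, with probability at least $1/2$, the component of $g$ orthogonal to $u$ has squared norm at most $2d$. When both events occur,
$$\|u-z\|^2\le(1-7\theta)^2+2\theta\le1-10\theta .$$
For some $z$, this inequality thus holds for at least $Me^{-32v}/(4\sqrt{2\pi})\ge e^{-35v}M$ of the kept vectors.

Project the corresponding points $u-z$ to the first $d-v$ coordinates and divide by $\sqrt{1-10\theta}$. The resulting points lie in the unit ball, and their squared distances are at least $(1-9\theta)/(1-10\theta)\ge1+\theta$. □

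### 3.1 The Upper Bound

For Theorem 2 we take $\delta=1/(6d)$. Consider a subset of a shell with pairwise distances greater than $(1-\delta)t$. Radial projection to the inner sphere moves each point by at most $\delta t$. After scaling, we obtain unit vectors with squared distances at least $(1-3\delta)^2\ge1-1/d$.

For $d<25$, the number of these vectors is bounded by a constant. For $d\ge25$, apply Lemma 6 with $v=1$, and lift the resulting points from the unit ball of $\mathbb R^{d-1}$ to the upper unit hemisphere in $\mathbb R^d$. Lifting does not decrease distances, so there are at most $K_d$ such points. In either case there is a shell bound $\kappa=O(K_d)$.

A volume comparison gives $K_d\le3^d$, so $\delta\ln(1+36\kappa/\delta^3)=O(1)$. Lemma 5 now yields
$$|U|\le\bigl(\ln K_d+3\ln d+O(1)\bigr)\widehat s .$$

For $\xi>0$, Lemma 1 gives $\mathrm{cost}(U_0)-\widehat D\le3\widehat D$. Lemma 2, applied to $\widehat x,\widehat y$, then shows that cost $(1+\xi)D$ is reached with at most $(3+\ln(3/\xi))\widehat s$ medians. Since $d=O(\ln K_d)$, the smaller of the two bounds is $\bigl(L+O(\log(L+2))\bigr)\widehat s$. This proves Theorem 2.

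### 3.2 The Lower Bound

The instance for Theorem 3 has a small cluster of *sites*, surrounded by *clients* in a nearly optimal kissing configuration. A median placed at one client is of no use to the others. Each client is exactly equidistant from a set of nearest sites, and we make these sets as hard to hit as random sets. The difficulty is to encode them in $o(d)$ dimensions, so that almost all the dimensions remain available for the kissing configuration.

The theorem is trivial for bounded $L$, so assume that $L$ is large. Replace $d$ by the least dimension for which $\ln K_d\ge L$; this does not increase $d$. Because $K_d$ grows exponentially, we now have
$$d=O(L),\qquad L\le\ln K_d<1.1d,\qquad\xi\le e^{-L}.\tag{1}$$
Set
$$a=\lceil d^{2/5}\rceil,\quad k=\lceil d^{1/5}\rceil,\quad q=a\bigl\lceil e^{2d^{4/5}}\bigr\rceil,\quad m=2a+2,\quad v=3m^2 .$$
Both $v$ and $\ln q$ are $O(d^{4/5})$. We write $[q]=\{1,\ldots,q\}$.

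**Lemma 7** *There are unit vectors $g_1,\ldots,g_q\in\mathbb R^m$, each at distance at least $\eta=1/(2q)$ from the span of any $a$ or fewer of the others.*

*Proof:* Choose the vectors independently and uniformly in the unit ball $B^m$. The part of $B^m$ within distance $\eta$ of a given $a$-dimensional subspace lies in a copy of $B^a\times\eta B^{a+2}$. Since $B^a\times B^{a+2}\subseteq\sqrt2\,B^m$, this part has relative volume at most $2^{a+1}\eta^{a+2}$.

There are at most $q^{a+1}$ choices of one vector and $a$ others. The total failure probability is therefore at most $(2q\eta)^{a+1}\eta<1$. Normalizing the vectors preserves the spans and does not decrease the distances to them. □

A *random box* is a set $A_1\times A_2\times A_3\subseteq[q]^3$, where each $A_h$ consists of the values of $a$ uniform draws from $[q]$, and all $3a$ draws are independent. The box is *full* if $|A_h|\ge a-k$ for each $h$. The first part of the next lemma is the convexity argument used to count complete partite hypergraphs [7].

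**Lemma 8** *A random box is disjoint from a given set $S\subseteq[q]^3$ of size $pq^3$ with probability at least $(1-p)^{a^3}$. It fails to be full with probability at most $e^{-L}$.*

*Proof:* Let $f(a_1,a_2,a_3)$ be the probability of missing $S$ when $A_h$ is formed from $a_h$ draws. Once $A_2$ and $A_3$ are fixed, each draw for $A_1$ avoids $S$ independently and with the same probability. Jensen's inequality gives $f(a,a_2,a_3)\ge f(1,a_2,a_3)^a$. Treating the other two coordinates in the same way gives $f(a,a,a)\ge f(1,1,1)^{a^3}=(1-p)^{a^3}$.

If $|A_h|<a-k$, then at least $k$ of its draws repeat earlier values. So the box fails to be full with probability at most $3\cdot2^a(a/q)^k\le3\cdot2^ae^{-2d}\le e^{-L}$. □

We encode boxes by the usual lifting of subspaces to projection matrices. Identify $\mathbb R^v$ with triples of $m\times m$ matrices under the Frobenius norm. For $z\in[q]^3$ and a box $Q=A_1\times A_2\times A_3$, define
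$$\phi(z)=\bigl(g_{z_1}g_{z_1}^{\top},\ g_{z_2}g_{z_2}^{\top},\ g_{z_3}g_{z_3}^{\top}\bigr),\qquad\psi(Q)=(P_1,P_2,P_3),$$
where $P_h$ is the orthogonal projection onto $\mathrm{span}\{g_b:b\in A_h\}$. By Lemma 7, $P_h$ has rank $|A_h|$. Therefore
$$\|\psi(Q)-\phi(z)\|^2=\sum_{h=1}^3\Bigl(|A_h|-1+2\|g_{z_h}-P_hg_{z_h}\|^2\Bigr).\tag{2}$$

Applying Lemma 6 to an optimal kissing configuration, we obtain points $u_1,\ldots,u_N$ in the unit ball of $\mathbb R^{d-v}$ with
$$N\ge e^{L-35v},\qquad\qquad\|u_i-u_{i'}\|^2\ge1+v/d\quad(i\ne i').\tag{3}$$
Given full boxes $Q_1,\ldots,Q_N$, to be chosen below, the vertex set $V\subseteq\mathbb R^{d-v}\times\mathbb R^v$ consists of

- a site $\bigl(0,\ \phi(z)/\sqrt d\bigr)$ for each $z\in[q]^3$, and
- a client $\bigl(u_i,\ \psi(Q_i)/\sqrt d\bigr)$ for each $i=1,\ldots,N$.

We identify each site with its index $z$.

**Lemma 9** *Client $i$ has the same distance $\rho_i\le2$ to all the sites in $Q_i$. Its distance to every remaining vertex other than itself is at least $\rho_i+\gamma$, where $\gamma=1/(8dq^2)$.*

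*Proof:* By (2), all sites in $Q_i$ are at the same squared distance $\rho_i^2\le1+3(a-1)/d$. By (2) and Lemma 7, every other site is at squared distance at least $\rho_i^2+2\eta^2/d$. This quantity is at most $1+v/d$, so by (3) the same lower bound holds for the other clients. Finally, since $\rho_i^2+2\eta^2/d\le4$,
$$\sqrt{\rho_i^2+2\eta^2/d}-\rho_i\ge\frac{2\eta^2/d}{4}=\gamma.\qquad\Box$$

**Lemma 10** *For $D=\sum_i\rho_i+q^3$, we have $\widehat s\le s_0$, where $s_0=q^3/(a-k)^3$.*

*Proof:* Give each site mass $(a-k)^{-3}$. Assign each client uniformly to its box, which is feasible because the box is full. Assign each site uniformly to all sites. The sites have diameter at most $2\sqrt{3/d}\le1$, so the total cost is at most $D$. □

**Lemma 11** *Let $E=200dq^5$. There is an absolute constant $\lambda$ with the following property. If $\beta=L-\lambda d^{4/5}$ is positive, then the full boxes $Q_1,\ldots,Q_N$ can be chosen so that every set of at most $\beta s_0$ sites is disjoint from $Q_i$ for at least $\frac12E\max\{1,Ne^{-L}\}$ indices $i$.*

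*Proof:* Suppose that $0<\beta\le L$. A set $S$ of at most $\beta s_0$ sites has density $p\le\beta/(a-k)^3=O(d^{-1/5})$. Since $k/a=O(d^{-1/5})$, we have
$$a^3p\le\beta+O(d^{4/5}),\qquad\qquad a^3p^2=O(d^{4/5}).$$
Use Lemma 8 and the inequality $1-p\ge e^{-p-p^2}$, valid for $p\le1/2$. A random box misses $S$ with probability at least $2\mu$, where
$$\mu=e^{-\beta-\lambda_0d^{4/5}}=e^{-L}e^{(\lambda-\lambda_0)d^{4/5}}$$
and $\lambda_0$ is an absolute constant that does not depend on $\lambda$.

As $35v+\ln E=O(d^{4/5})$, we can fix $\lambda$ so that $\mu\ge e^{35v-L}E$. Then $\mu\ge e^{-L}$, and by (3),
$$N\mu\ge E\max\{1,Ne^{-L}\}.$$
By the second part of Lemma 8, a random box conditioned on being full misses $S$ with probability at least $2\mu-e^{-L}\ge\mu$.

Choose $Q_1,\ldots,Q_N$ independently from this conditional distribution. By the Chernoff bound, fewer than $N\mu/2$ of them miss $S$ with probability at most $e^{-N\mu/8}\le e^{-E/8}$. There are at most $2^{q^3}$ sets $S$, and $2^{q^3}e^{-E/8}<1$. □

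It remains to assemble Theorem 3. If $\beta\le0$, there is nothing to prove. Otherwise fix the boxes of Lemma 11, and consider any $U\subseteq V$ with $|U|\le\beta s_0$. Note that $\beta s_0\le q^3$.

By Lemma 9, each client $i\notin U$ pays at least $\rho_i$, and at least $\rho_i+\gamma$ if $Q_i$ contains no site of $U$. A client in $U$ avoids a payment of at most $\rho_i+\gamma\le3$. Hence
$$\mathrm{cost}(U)\ge\sum_i\rho_i+\frac{\gamma E}{4}\bigl(1+Ne^{-L}\bigr)-3q^3 .$$
On the other hand, (1) and $D\le2N+q^3$ give
$$(1+\xi)D\le\sum_i\rho_i+2q^3+2Ne^{-L}.$$
Since $\gamma E/4>6q^3$, we conclude that $\mathrm{cost}(U)>(1+\xi)D$. Every median set of cost at most $(1+\xi)D$ therefore has more than $\beta s_0\ge\beta\widehat s$ vertices, and $\beta=L-O(L^{4/5})$ by (1).

## 4 Zero-Valued Variables

The instance for Theorem 4 has three parts: two *stars* and a set of *probes*. Star $h\in\{1,2\}$ consists of a set $F_h$ of $\ell$ sites and three leaves. There is one probe for each $\ell$-element subset $A$ of $F=F_1\cup F_2$. The distances are as follows.

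- Each of $F_1$, $F_2$, and the set of probes is spaced equally along a line. The common spacing $\eta\le1$ is small enough that each set has diameter at most 1.
- Within a star, each leaf is at distance 1 from the sites and 2 from the other leaves.
- Locations in different stars are at distance 10.
- Probe $A$ is at distance 10 from the sites in $A$, and $10+\eta$ from all other locations in the stars.

Distances within a part form a metric with values in $[\eta,2]$, and distances between parts lie in $[10,10+\eta]$. So the triangle inequality holds. The space is a union of three subsets of lines and six points. Any ball is thus covered by $3\cdot4+6\le2^5$ balls of half the radius.

Place one vertex at each site and $W=2\ell^2+1$ vertices at each probe, and let $n_0$ be the number of vertices placed so far. Place $H=22n_0+1$ vertices at each leaf. Let $D$ be the least cost of a fractional solution of mass at most 2.

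**Lemma 12** *Every fractional solution $x,y$ of mass at most 2 and cost $D$ has $y(F_1)=y(F_2)=1$.*

*Proof:* Let
$$\Delta=y(V\setminus F)+|1-y(F_1)|+|1-y(F_2)|.$$
Let $m_h$ be the mass of star $h$, and let $z_h$ be the mass on its leaves. For any $t$, vertex $i$ pays at least $t-\sum_jy_j(t-c_{ij})^+$. For $t\in\{2,3\}$, the sum of this bound over the three leaves of star $h$ is
$$3+z_h+(3t-3)(1-m_h).$$
Use $t=3$ if $m_h<1$, and $t=2$ otherwise. Put $z=z_1+z_2$, $w=2-m_1-m_2\ge0$, and $b=\sum_h(1-m_h)^+$. The leaf vertices pay at least $H(6+z+3w+3b)$ in total. Moreover, $\sum_h|1-m_h|=2b-w$, so
$$\Delta\le(z+w)+(2b-w)+z=2(z+b).$$
The leaf vertices therefore pay at least $H(6+\Delta/2)$.

Now delete all mass outside $F$, and raise or lower the mass in each $F_h$ to 1. The leaf vertices can then be served at total cost $6H$. Each other vertex must reassign at most $\Delta$, at a price of at most 11 per unit. The cost changes by at most $(11n_0-H/2)\Delta$, so the minimality of $D$ forces $\Delta=0$. □

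By Lemma 12, $\widehat s=2$ and every optimal fractional solution is supported in $F$. Placing mass $1/\ell$ on every site shows that
$$D\le6H+10W\binom{2\ell}{\ell}+2\ell^2\eta .$$
A set $U\subseteq F$ with $|U|\le\ell$ is disjoint from some $\ell$-element set $A\subseteq F$. The $W$ vertices at probe $A$ then pay $10+\eta$ each, and so
$$\mathrm{cost}(U)\ge6H+10W\binom{2\ell}{\ell}+W\eta>D .$$
This proves Theorem 4.

## 5 Conclusions

Measured by the number of medians, the worst-case gap between integral and fractional solutions in $\mathbb R^d$ is asymptotic to the logarithm of the kissing number. Finding its leading constant is thus equivalent to finding the exponential growth rate of $K_d$. Our bounds do not give the exact gap in the plane, and Theorem 3 requires the medians to be input points. We also leave open the question in [11] about the ratio of total distances for a fixed number of medians.
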